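# Kernel Approximation via Gaussian Mixtures for Arbitrary Data: An Almost Polynomial Inverse Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian kernel can be expanded in the eigenfunctions of the data distribution, which are optimal but have no closed form. It can also be expanded in the Hermite eigenfunctions of fitted Gaussians, which are explicit but appear to need nearly Gaussian data. We compare the two expansions for arbitrary data in arbitrary dimension. If kernel PCA with $D$ features has trace error $\varepsilon\le D^{-c}$ for a fixed $c>0$, then $\exp((\log\frac1\varepsilon)^{1+o(1)})$ Hermite eigenfunctions of the components of a Gaussian mixture achieve error $\varepsilon^{1-o(1)}$. When the square roots of the eigenvalues sum to at most $1/\varepsilon$, we determine the worst-case number of Hermite features for error $\varepsilon$: it is $\exp(\Theta(m\log m/\log\log m))$, where $m=\log\frac1\varepsilon$. The overhead is therefore almost polynomial, and it cannot be made polynomial. The upper bounds follow from an inverse theorem: low kernel rank forces the data into few ellipsoids whose axes obey a power law.

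## 1. Introduction

Low-rank kernel approximation succeeds when the eigenvalues of the kernel decay quickly. For the Gaussian kernel, known causes of fast decay include clustering, a decaying covariance spectrum, and support on a manifold or variety of low dimension. Kernel PCA and the Nyström method [15] benefit from any such cause without identifying it, at the price of dense linear algebra.

Mukuta and Harada [9] proposed an explicit alternative: fit a Gaussian or a Gaussian mixture, and use the Hermite eigenfunctions of the components as features. Their error bound contains the $L^1$ distance between the true and fitted densities, so it says nothing about data on a surface or a finite set. Nevertheless, their single-Gaussian features were competitive with the Nyström method on data far from Gaussian.

This raises a basic question. Can every accurate low-rank approximation of the Gaussian kernel be explained by Gaussian components, or does kernel PCA exploit structure that no small mixture captures? The question is hard in high dimension, where both fine clusterings and full polynomial bases are too large.

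We answer it for polynomially small errors. Our bounds involve neither the dimension nor the diameter of the data, and no density is assumed. The contributions are the following.

- We prove that data on which the Gaussian kernel has low rank are covered, up to negligible mass, by few ellipsoids with power-law axes.
- We deduce that Gaussian mixture features match the error exponent of kernel PCA on every distribution, with almost polynomial overhead.
- Under the capacity condition $\sum_i\sqrt{\lambda_i}\le e^m$, we prove that $\exp(O(m\log m/\log\log m))$ features give error $e^{-m}$.
- We prove a matching lower bound for every choice of means, covariances and truncation levels. This rules out polynomial overhead.

## 2. Related work

After rescaling, the kernel is $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Its reproducing kernel Hilbert space is $\mathcal H$, and $\Phi(x)=k(x,\cdot)$ is a unit vector. Logarithms are natural unless a base is shown.

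### 2.1. Kernel PCA and the Nyström method

For $X\sim\mu$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_\mu=\mathbb E\,\Phi(X)\Phi(X)^*$. They are the Mercer eigenvalues of $k$ under $\mu$, and they sum to one. Among orthogonal projections $P$ of rank $D$, kernel PCA minimizes the trace error $\mathbb E\|(I-P)\Phi(X)\|^2$, with minimum $\sum_{i>D}\lambda_i$. Put

$$D_\mu(\varepsilon)=\min\Big\{D\ge1:\sum_{i>D}\lambda_i\le\varepsilon\Big\}.$$

The Nyström method is also a projection, so it needs at least $D_\mu(\varepsilon)$ features.

Wang, Li and Darve [13] bound the rank of radial kernels in terms of the ambient dimension. Altschuler *et al.* [1] treat manifolds, and Altschuler and Parrilo [2] treat algebraic varieties. These results derive low rank from geometry. We derive geometry from low rank, and we know of no published dimension-free result in that direction.

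### 2.2. Explicit expansions

Taylor features [5] expand the kernel about one point. The fast Gauss transform [7] and its improved version [16] expand it about many centers, and Si *et al.* [11] combine clustering with low-rank blocks. The method of [9] uses the following eigensystem.

**Theorem 2.1** (Zhu *et al.* [17]; see also [10, Section 4.3.1]). *Let $d=1$ and $0<r<1$. Under $N(0,r/(1-r)^2)$, the kernel has eigenvalues $(1-r)r^n$, $n\ge0$, with eigenfunctions*

$$\phi_n(t)=(1-r^2)^{1/4}\sqrt{r^n/n!}\;e^{-(1-r)t^2/2}\,\mathrm{He}_n\Big(t\sqrt{(1-r^2)/r}\Big).$$

*Here $\mathrm{He}_n$ is the probabilists' Hermite polynomial. These functions form an orthonormal basis of $\mathcal H$.*

Mehler's formula gives, for $0\le z<1/r$,

$$\sum_n z^n\phi_n(t)^2=\sqrt{\frac{1-r^2}{1-r^2z^2}}\;\exp\Big(\frac{(1-r)(z-1)}{1+rz}\,t^2\Big).\tag{1}$$

A nondegenerate Gaussian on $\mathbb R^d$ is specified by a center $c$, orthonormal axes $u_i$ and parameters $r_i\in(0,1)$. In the coordinates $t_i=\langle x-c,u_i\rangle$, its eigenfunctions are the products $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(t_i)$, with eigenvalues proportional to $r^\alpha=\prod_i r_i^{\alpha_i}$.

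For fixed $x$, the numbers $\phi_\alpha(x)^2$ define a probability law $\mathbb P_x$ on multi-indices. Under this law the $\alpha_i$ are independent, with generating functions (1).

### 2.3. Inverse theorems and conditioning

Our main step is analogous to Freiman's theorem, with tensor powers in place of iterated sumsets. It borrows four ideas:

- Low rank forces large inner products, as in the Welch bound [14].
- A distribution can be reweighted by powers of linear forms, as in Barak, Kothari and Steurer [3].
- Some tensor factors can be consumed to gain information about the others, as in Brandão and Harrow [4].
- Structure can be read from an extremizer of a penalized functional, as in Gowers, Green, Manners and Tao [6].

No theorem from these works is needed below.

## 3. Proposed method

### 3.1. Approximation method

A *component* is a nondegenerate Gaussian together with its $n_a\ge1$ leading eigenfunctions, with ties broken arbitrarily. Let $P_a$ be the projection onto their span. The error of the component at $x$ is explicit:

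$$e_a(x)=\|(I-P_a)\Phi(x)\|^2=1-\sum_{\alpha\text{ retained}}\phi^a_\alpha(x)^2 .$$

The mixture rule of [9, Eq. (16)] averages the truncated kernels with fixed weights $\omega_a$. Its trace error is $\sum_a\omega_a\mathbb E\,e_a(X)$, so it never improves on its best component. We let the choice of component depend on the input instead:

1. Choose finitely many components.
2. Assign $x$ to a component $a(x)$ attaining $e(x)=\min_a e_a(x)$.
3. Let $F(x)$ list the retained eigenfunctions at $x$, with all blocks other than $a(x)$ set to zero.

For $f\in\mathcal H$, let $w_f$ list the coefficients $\langle f,\phi^a_\alpha\rangle$. Then $w_f\cdot F(x)=\langle f,P_{a(x)}\Phi(x)\rangle$, and hence

$$|f(x)-w_f\cdot F(x)|^2\le\|f\|^2e(x).$$

For $f=k(y,\cdot)$, the entries of $w_f$ are $\phi^a_\alpha(y)$. This gives an approximate factorization of the kernel with no matrix inversion. Define

$$M_\mu(\varepsilon)=\min\Big\{\sum_a n_a:\ \mathbb E\,e(X)\le\varepsilon\Big\}.$$

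Projection onto the span of all retained functions has error at most $e(x)$ at every point. Therefore $D_\mu(\varepsilon)\le M_\mu(\varepsilon)$. Our subject is the reverse inequality.

### 3.2. Analysis of the approximation error

In both main theorems, $d$ is arbitrary and $\mu$ is any Borel probability measure on $\mathbb R^d$.

**Theorem 3.1.** *For each $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. If $m\ge C_\theta$, $\varepsilon\ge e^{-m}$ and $D_\mu(\varepsilon)\le e^m$, then*

$$\log M_\mu(e^{\theta m}\varepsilon)\le m\exp\big(C_\theta\sqrt{\log m}\big).$$

If $\varepsilon\le D^{-c}$ with $c\le1$ fixed, take $m=c^{-1}\log(1/\varepsilon)$ and let $\theta$ tend to zero slowly. This gives the statement in the abstract.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $m$,*

$$c\,\frac{m\log m}{\log\log m}\ \le\ \sup\Big\{\log M_\mu(e^{-m}):\ \sum_i\sqrt{\lambda_i}\le e^m\Big\}\ \le\ C\,\frac{m\log m}{\log\log m}.$$

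*The supremum is over all dimensions and all distributions.*

Both upper bounds pass through geometry. An *$(R,\gamma,\delta)$-ellipsoid* is a set

$$\Big\{c+\sum_{i=1}^d t_iu_i:\ \sum_i\frac{t_i^2}{R\,i^{-\gamma}+\delta}\le1\Big\},$$

where $c$ is any center and $(u_i)$ is any orthonormal basis.

**Theorem 3.3** (inverse theorem). *Let $0<\theta\le1$ and $m\ge8/\theta$, and let $b\ge2$ be an integer. Let $G\succeq0$ be an operator on $\mathcal H$ with $\operatorname{tr}G\le1$. Suppose that $\nu$ is a probability measure such that, for $\nu$-almost every $x$,*

$$f(x)^2\le e^m\langle f,Gf\rangle+\varepsilon\|f\|^2\quad\text{for all }f\in\mathcal H.\tag{2}$$

*Consider either of the following cases.*

*(i) $\varepsilon=0$ and $\theta=1$. Put $1/\gamma=4b+6\log_b(2m)$.*

*(ii) $e^{-m}\le\varepsilon\le e^{-2\theta m}$ and $b\ge16/\theta$. Put $1/\gamma=4b\,(16/\theta)^{1+\log_b(2m)}$.*

*Put $R=420m/\theta$ and $\delta=Re^{\theta m}\varepsilon$. Then at most $e^{7bm}$ $(R,\gamma,\delta)$-ellipsoids cover all but $e^{-m}$ of the mass of $\nu$.*

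Conversely, one Gaussian suffices for each ellipsoid.

**Lemma 3.4.** *Let $R\ge1$, $0<\gamma\le1$ and $\delta\ge0$. For every $(R,\gamma,\delta)$-ellipsoid, some component with at most $e^{15R/\gamma}$ features has error at most $2\delta+e^{-R}$ throughout the ellipsoid.*

Sections 3.3–3.5 prove these two statements. Together they give at most $e^{16R/\gamma}$ features with $e(x)\le2\delta+e^{-R}$ outside a set of $\nu$-mass $e^{-m}$.

*Proof of Theorem 3.1.* Let $P$ be the kernel PCA projection of rank $D=D_\mu(\varepsilon)$, and put $p(x)=\|(I-P)\Phi(x)\|^2$. Then $\mathbb E\,p(X)\le\varepsilon$ and

$$f(x)^2\le2\|Pf\|^2+2p(x)\|f\|^2\le e^{2m}\langle f,(P/D)f\rangle+2p(x)\|f\|^2 .$$

Let $\sigma$ range over the powers of two in $[e^{-2m},e^{-\theta m/2}]$. There are at most $4m$ of them. Whenever $\{2p\le\sigma\}$ has positive mass, condition $\mu$ on this set. Apply Theorem 3.3(ii) with $(2m,\theta/8,\sigma)$ in place of $(m,\theta,\varepsilon)$ and with $b=\lceil e^{\sqrt{\log m}}\rceil$.

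Here $R=6720m/\theta$ and $1/\gamma=\exp(O_\theta(\sqrt{\log m}))$. By Lemma 3.4, the union of the resulting families has the required size. The exceptional sets have total mass at most $4me^{-2m}$.

Let $x$ lie outside them. If $p(x)\le e^{-\theta m/2}/4$, some admissible $\sigma$ satisfies $2p(x)\le\sigma\le4p(x)+2e^{-2m}$, and then $e(x)\le2Re^{\theta m/4}\sigma+e^{-R}$. Otherwise use $e(x)\le1$. For large $m$, both cases give

$$e(x)\le4e^{\theta m/2}\big(p(x)+e^{-2m}\big).$$

Hence $\mathbb E\,e(X)\le8e^{\theta m/2}\varepsilon+4me^{-2m}\le e^{\theta m}\varepsilon$. □

*Proof of the upper bound in Theorem 3.2.* Put $B=\sum_i\sqrt{\lambda_i}$. Let $f_i\in\mathcal H$ be orthonormal eigenvectors of $\rho_\mu$ for its positive eigenvalues. Their closed span contains $\Phi(X)$ almost surely, and

$$\mathbb E\sum_i f_i(X)^2/\sqrt{\lambda_i}=B.$$

With probability at least $1-e^{-2m}$, the sum is at most $Be^{2m}$. At such points, Cauchy–Schwarz gives $f(x)^2\le e^{4m}\langle f,Gf\rangle$ with $G=\rho_\mu^{1/2}/B$.

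Apply Theorem 3.3(i) to the conditioned measure, with $4m$ in place of $m$ and $b=\lceil\sqrt{\log m}\rceil$. The mean error is at most $e^{-2m}+e^{-4m}+e^{-R}\le e^{-m}$, and $R/\gamma=O(m\log m/\log\log m)$. □

### 3.3. Gaussian case

*Proof of Lemma 3.4.* Let $S=\{i:Ri^{-\gamma}\ge\delta\}$. Every point of the ellipsoid satisfies

$$\sum_{i\in S}i^\gamma t_i^2\le2R,\qquad\sum_{i\notin S}t_i^2\le2\delta .$$

Take the Gaussian with the same center and axes. Set $r_i=1/(4i^2)$ for $i\in S$ and $r_i=e^{-R}/(4i^2)$ otherwise. Wallis's product gives $\prod_i(1-r_i)^{-1}\le\pi/2<2$.

Retain the indices with $r^\alpha\ge e^{-14R/\gamma}$. These are leading eigenfunctions, and their number is at most $e^{14R/\gamma}\sum_\alpha r^\alpha\le e^{15R/\gamma}$.

The error at $x$ is the $\mathbb P_x$-probability that $\alpha$ is not retained. Put $z_i=r_i^{-\gamma/2}\le2i^\gamma$ for $i\in S$. If $\alpha$ is not retained, then either $\alpha_i\ne0$ for some $i\notin S$, or $\prod_{i\in S}z_i^{\alpha_i}>e^{7R}$.

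By (1) at $z=0$, the first event has probability at most

$$\sum_{i\notin S}(r_i^2+t_i^2)\le\tfrac12e^{-R}+2\delta.$$

Since $r_i^2z_i^2\le r_i$, formula (1) also bounds the mean of $\prod_{i\in S}z_i^{\alpha_i}$ by $2\exp(\sum_{i\in S}z_it_i^2)\le2e^{4R}$. By Markov's inequality, the second event has probability at most $2e^{-3R}\le\frac12e^{-R}$. □

### 3.4. Polynomial kernel case

The core of the proof concerns the kernel $\langle y,y'\rangle^J$ on unit vectors of a finite-dimensional Euclidean space $V$.

Let $G\succeq0$ act on $V^{\otimes j}$, and let $v\in V^{\otimes l}$ with $l\le j$. Define an operator on $V^{\otimes(j-l)}$ by

$$G_v=(v^*\otimes I)\,G\,(v\otimes I).$$

Then $\operatorname{tr}G_v=\langle v,G^{[l]}v\rangle$, where $G^{[l]}$ is the partial trace of $G$ over the last $j-l$ factors.

The next lemma searches the scales $1,b,b^2,\dots$ for a tensor $v$ that correlates with the data while $G_v$ stays small.

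**Lemma 3.5.** *Let $b\ge2$, $h\ge0$ and $j\ge b^h$ be integers, and let $K_0,\dots,K_h\ge1$ and $q>0$. Let $G\succeq0$ act on $V^{\otimes j}$ with $\operatorname{tr}G\le1$. Let $Y$ be a random unit vector such that $\mathbb E\operatorname{dist}(Y,U)^2\ge2q$ for every subspace $U$ of dimension at most $K_0$. Then at least one of the following holds.*

*(A) For some $0\le i<h$, a unit vector $v\in V^{\otimes b^i}$ satisfies*

$$\operatorname{tr}G_v\le1/K_i,\qquad\mathbb E\langle v,Y^{\otimes b^i}\rangle^{2b}\ge q^{b^{i+1}}/K_{i+1}.$$

*(B) Some orthogonal projection $Q$ on $V^{\otimes b^h}$ satisfies $\mathbb E|QY^{\otimes b^h}|^2\ge2q^{b^h}$, and $\operatorname{tr}G_v\le1/K_h$ for every unit vector $v$ in its range.*

*Proof.* Start with $S_0=I$ on $V$. Given the projection $S_i$ on $V^{\otimes b^i}$, let $P_i$ be the spectral projection of $S_iG^{[b^i]}S_i$ for the eigenvalues above $1/K_i$. Set

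$$Q_i=S_i-P_i,\qquad S_{i+1}=Q_i^{\otimes b},\qquad W_i=Q_iY^{\otimes b^i}.$$

Then $\operatorname{rank}P_i\le K_i$, and $\operatorname{tr}G_v\le1/K_i$ for unit vectors $v$ in the range of $Q_i$.

The inequality $\mathbb E|W_i|^2\ge2q^{b^i}$ holds for $i=0$. If it holds for $i=h$, we have (B). Otherwise it holds for some $i<h$ and fails for $i+1$.

For this $i$, Jensen's inequality gives $T:=\mathbb E|W_i|^{2b}\ge4q^{b^{i+1}}$. The decomposition

$$W_i^{\otimes b}=P_{i+1}W_i^{\otimes b}+W_{i+1}$$

is orthogonal, and $\mathbb E|W_{i+1}|^2\le T/2$. So the second moment matrix $\Sigma$ of $W_i^{\otimes b}$ satisfies $\operatorname{tr}(P_{i+1}\Sigma)\ge T/2$. With $W_i'$ an independent copy of $W_i$, Cauchy–Schwarz gives

$$\frac{T^2}{4K_{i+1}}\le\operatorname{tr}\Sigma^2=\mathbb E\langle W_i,W_i'\rangle^{2b}\le T\max_v\mathbb E\langle v,W_i\rangle^{2b}.$$

The maximum is over unit vectors in the range of $Q_i$. For such vectors $\langle v,W_i\rangle=\langle v,Y^{\otimes b^i}\rangle$, which gives (A). □

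**Proposition 3.6.** *Let $m\ge1$, and let $b\ge2$ and $J\ge3m$ be integers. Suppose that a random unit vector $Y$ satisfies*

$$Y^{\otimes J}(Y^{\otimes J})^*\preceq e^mG_0+\varepsilon I\quad\text{almost surely},\tag{3}$$

*where $G_0\succeq0$ and $\operatorname{tr}G_0\le1$. Consider either of the following cases.*

*(i) $\varepsilon=0$. Put $A=2b+3\log_bm$.*

*(ii) $e^{-m}\le\varepsilon\le e^{-\theta m}$, where $0<\theta\le1$ and $m,b\ge8/\theta$. Put $A=2b\,(8/\theta)^{1+\log_bm}$.*

*Then there is a law $\pi$, with density at most $e^{2bm}$ relative to the law of $Y$, with the following property. For every $\ell\ge1$, some subspace $U$ satisfies*

$$\dim U\le e^{A\ell},\qquad\mathbb E_\pi\operatorname{dist}(Y,U)^2\le2e^{-\ell}+2\varepsilon.\tag{4}$$

*Proof.* A *certificate* is a tuple $(j,G,\eta,w)$. Here $0\le j\le J$, the operator $G\succeq0$ on $V^{\otimes j}$ has trace at most one, $\eta\ge0$, and $w\ge0$ is a measurable function of $Y$ such that

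$$w\,Y^{\otimes j}(Y^{\otimes j})^*\preceq G+\eta I\quad\text{almost surely}.\tag{5}$$

Testing (5) on $Y^{\otimes j}$ shows that $w\le1+\eta$. Write $\|w\|=(\mathbb E\,w^b)^{1/b}$. When $\|w\|>0$, let $\pi$ be the law with density $w^b/\|w\|^b$.

*The two alternatives.* Suppose that Lemma 3.5 applies to $G$ and the law $\pi$, with $q=e^{-\ell}$.

In case (A), compress (5) by $v\otimes I$ and multiply by $K_i$. The result is a new certificate

$$(j',G',\eta',w')=\big(j-b^i,\ K_iG_v,\ K_i\eta,\ K_i\,w\,\langle v,Y^{\otimes b^i}\rangle^2\big).$$

By the definition of $\pi$,

$$\|w'\|\ge K_i\beta_i\|w\|,\qquad\text{where }\beta_i=e^{-\ell b^i}K_{i+1}^{-1/b}.\tag{6}$$

In case (B), test (5) on $v\otimes Y^{\otimes(j-b^h)}$, where $v$ is the unit vector along $QY^{\otimes b^h}$. This gives $w\,|QY^{\otimes b^h}|^2\le1/K_h+\eta$. Since $\mathbb E_\pi w^{-1}\le1/\|w\|$ by Jensen's inequality,

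$$2e^{-\ell b^h}\le(1/K_h+\eta)/\|w\|.\tag{7}$$

We now choose one certificate, independent of $\ell$, for which both alternatives are impossible.

*Case (i).* Among certificates with $\eta=0$, consider $\Psi=e^j\|w\|\le e^J$. The certificate $(J,G_0,0,e^{-m})$ has $\Psi=e^{J-m}$. Choose one with $\Psi\ge e^{J-m}$ and $\Psi>e^{-1}\sup\Psi$. Then $j\ge J-m\ge m$ and $\|w\|\ge e^{-m}$, so the density of $\pi$ is at most $e^{bm}$.

Given $\ell\ge1$, put

$$h=\lfloor\log_bm\rfloor,\qquad\log K_i=\ell b^i\big(2b+3(h-i)\big).$$

Then $K_i\beta_i=e^{2\ell b^i}$. In case (A), inequality (6) would give $\Psi'\ge e\Psi$, contradicting our choice.

Also $\log K_h=2\ell b^{h+1}\ge m+\ell b^h$, which contradicts (7). So the hypothesis of Lemma 3.5 on subspaces fails. Since $K_0\le e^{A\ell}$, this proves (4).

*Case (ii).* Put $\kappa=\theta/4$ and $\eta_0=e^{-(1+\theta)m}$. Call a certificate *admissible* if

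$$\eta_0\le\eta\le1,\qquad j\ge J-\log(\eta/\eta_0).$$

Admissible certificates have $j\ge J-2m\ge m$, and $\Psi=\|w\|\,\eta^{\kappa-1}$ is bounded on them. The certificate $(J,G_0,\eta_0,e^{-m})$ is admissible, with value $\Psi_0\ge e^{2\kappa m}$.

Choose an admissible certificate with $\Psi\ge\Psi_0$ and $\Psi>e^{-1}\sup\Psi$. Then

$$\|w\|\ge e^{-m},\qquad\eta/\|w\|=\eta^\kappa/\Psi\le e^{-2\kappa m}.\tag{8}$$

The density of $\pi$ is at most $(2e^m)^b\le e^{2bm}$.

First let $1\le\ell\le\kappa m/2$. Take the largest integer $h$ with $\ell b^h\le\kappa m/2$, and put

$$\log K_i=2m\,(\kappa b/2)^{i-h}.$$

Since $1\le\kappa b/2\le b$, we have $K_i\le e^{2m}$ and $\ell b^i\le(\kappa/4)\log K_i$. Also $K_{i+1}^{1/b}=K_i^{\kappa/2}$. Hence

$$\beta_i\ge K_i^{-3\kappa/4}\ge e^{-3\kappa m/2}.\tag{9}$$

Each possibility leads to a contradiction.

- If (A) holds and $\eta'\le1$, the new certificate is admissible because $\log K_i\ge b^i$. By (6) and (9), $\Psi'\ge K_i^{\kappa/4}\Psi\ge e\Psi$.
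- If (A) holds and $\eta'>1$, then $\|w'\|\le2\eta'$. By (6) and (8), $\beta_i\le2e^{-2\kappa m}$. This contradicts (9), since $\kappa m\ge2$.
- If (B) holds, then (7) and (8) give $2e^{-\kappa m/2}\le e^{-m}+e^{-2\kappa m}$, which is false.

Again the hypothesis of Lemma 3.5 on subspaces fails. The choice of $h$ gives $mb^{-h}<2b\ell/\kappa$ and $h\le\log_bm$. Thus $\log K_0\le2b\ell\,(2/\kappa)^{h+1}\le A\ell$, and (4) follows.

Now let $\ell>\kappa m/2$. Let $U$ be spanned by the eigenvectors of $G_0^{[1]}$ with eigenvalue above $e^{-2m}$. Then $\dim U\le e^{2m}\le e^{A\ell}$. Testing (3) on $v\otimes Y^{\otimes(J-1)}$ for unit vectors $v\perp U$ gives $\operatorname{dist}(Y,U)^2\le e^{-m}+\varepsilon\le2\varepsilon$ almost surely. □

### 3.5. Gaussian mixture case

*Proof of Theorem 3.3.* It suffices to find one ellipsoid of mass at least $e^{-6bm}$. Indeed, (2) survives conditioning on the uncovered set, so we can repeat. After $\lceil me^{6bm}\rceil\le e^{7bm}$ steps, the uncovered mass is at most $e^{-m}$.

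*Step 1: localization.* Let $X,X'$ be independent with law $\nu$. Taking $f=\Phi(x)$ in (2) and averaging gives $\operatorname{tr}(\rho_\nu G)\ge e^{-m}/2$. Since $\operatorname{tr}G^2\le1$,

$$\mathbb E\,e^{-|X-X'|^2}=\operatorname{tr}\rho_\nu^2\ge\tfrac14e^{-2m}\ge2e^{-3m}.$$

Hence some ball of squared radius $3m$ has mass at least $e^{-3m}$. Condition on this ball. Translations act unitarily on $\mathcal H$, so we may take its center to be zero.

*Step 2: passage to a polynomial kernel.* Put $J=\lceil6m/\theta\rceil$ and

$$Y(x)=\frac{(\sqrt J,x)}{\sqrt{J+|x|^2}}\in\mathbb R^{d+1},\qquad g(x)=e^{-|x|^2}\big(1+|x|^2/J\big)^J .$$

Then

$$k(x,y)-\sqrt{g(x)g(y)}\,\langle Y(x),Y(y)\rangle^J=e^{-(|x|^2+|y|^2)/2}\Big[e^{\langle x,y\rangle}-\big(1+\langle x,y\rangle/J\big)^J\Big].$$

This kernel is positive semidefinite, because $\binom Jl J^{-l}\le1/l!$. Therefore $\Phi(x)\mapsto\sqrt{g(x)}\,Y(x)^{\otimes J}$ extends to a linear contraction $L$ on $\mathcal H$.

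On the ball, $g(x)\ge e^{-|x|^4/(2J)}\ge e^{-\theta m}$. Applying (2) to functions in the range of $L^*$ gives

$$Y^{\otimes J}(Y^{\otimes J})^*\preceq e^{2m}LGL^*+\varepsilon'I,\qquad\varepsilon'=e^{\theta m}\varepsilon .$$

Apply Proposition 3.6 with $(2m,\theta/2,\varepsilon')$ in place of $(m,\theta,\varepsilon)$. Its constant is $A=1/(2\gamma)$. Since $Y(x)$ determines $x$, we may view $\pi$ as a law on the ball. Its density relative to the original $\nu$ is at most $e^{4bm+3m}$.

*Step 3: the ellipsoid.* Put $R_0=10m/\theta$, so that $J+|x|^2\le R_0$ on the ball. If $U'$ is the image of $U\subset\mathbb R^{d+1}$ under deletion of the first coordinate, then

$$\operatorname{dist}(x,U')^2\le R_0\operatorname{dist}(Y(x),U)^2.$$

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\mathbb E_\pi XX^*$, with orthonormal eigenvectors $u_i$. Then $\sum_is_i\le R_0$, and (4) gives

$$\sum_{i>e^{A\ell}}s_i\le2R_0(e^{-\ell}+\varepsilon')\qquad(\ell=1,2,\dots).$$

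Let block $0$ consist of the indices $i\le e^A$. For $\ell\ge1$, let block $\ell$ consist of those with $e^{A\ell}<i\le e^{A(\ell+1)}$. On block $\ell$ we have $i^{-\gamma}\ge e^{-(\ell+1)/2}$.

If $e^{-\ell}\ge\varepsilon'$, the $s_i$ in block $\ell$ sum to at most $4R_0e^{-\ell}$. Over all the remaining blocks together, they sum to at most $4R_0\varepsilon'$. Consequently,

$$\sum_i\frac{s_i}{i^{-\gamma}+\varepsilon'}\le4R_0\sum_{\ell\ge0}e^{(1-\ell)/2}+4R_0\le21R_0=R/2 .$$

By Markov's inequality, the $(R,\gamma,R\varepsilon')$-ellipsoid with center zero and axes $u_i$ has $\pi$-mass at least $1/2$. Its $\nu$-mass is at least $\frac12e^{-4bm-3m}\ge e^{-6bm}$. □

## 4. A worst-case distribution

We now prove the lower bound in Theorem 3.2. The data are Kronecker products, a form that also appears in convolutional kernel networks ([8]; [9, Eq. (18)]).

Let $J$ be a large integer, and put $T=\lceil\log^2J\rceil$ and $n=TJ$. Let $\mu$ be the law of

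$$X=\frac{\sqrt J}{T}\,Z\otimes Z'\in\mathbb R^{n^2},$$

where $Z,Z'$ are independent and uniform on the unit sphere of $\mathbb R^n$. The polynomial relations among the coordinates of $X$ make the kernel eigenvalues small. Yet every set of appreciable mass spreads over a constant fraction of all $n^2$ directions.

### 4.1. Eigenvalues

**Lemma 4.1.** *The eigenvalues satisfy $\sum_i\sqrt{\lambda_i}\le e^{3J}$.*

*Proof.* The sum is the nuclear norm of the restriction map $\mathcal H\to L^2(\mu)$. Split this map by degree, using the representation $\Phi(x)=e^{-|x|^2/2}\bigoplus_l x^{\otimes l}/\sqrt{l!}$.

The part of degree $l$ takes values in the polynomials of bidegree $(l,l)$ in $(Z,Z')$, so its rank is at most $\binom{n+l-1}{l}^2$. Its Hilbert–Schmidt norm is at most $T^{-l}\sqrt{J^l/l!}\le T^{-l}e^{J/2}$. Therefore

$$\sum_i\sqrt{\lambda_i}\le e^{J/2}\sum_l\binom{n+l-1}{l}T^{-l}=e^{J/2}(1-1/T)^{-n}\le e^{3J}.\qquad\square$$

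### 4.2. Distance to subspaces

Vershynin [12] proves general estimates of the next kind. We include a short proof of the case we need.

**Lemma 4.2.** *If $P$ is an orthogonal projection on $\mathbb R^n\otimes\mathbb R^n$ of rank at most $n^2/32$, then*

$$\mathbb P\big(|P(Z\otimes Z')|^2\ge\tfrac12\big)\le2e^{-n/64}.$$

*Proof.* Let $0\preceq B\preceq I$, and write $Z=\xi/|\xi|$ with $\xi$ standard Gaussian. Jensen's inequality, conditionally on $Z$, gives

$$\mathbb E\,e^{n\langle Z,BZ\rangle/4}\le\mathbb E\,e^{\langle\xi,B\xi\rangle/4}=\det(I-B/2)^{-1/2}\le e^{\operatorname{tr}B/2}.$$

Thus $\mathbb P(\langle Z,BZ\rangle\ge t)\le\exp(\operatorname{tr}B/2-nt/4)$.

Take $B=P^{[1]}/n$ and $t=1/8$. It follows that $\operatorname{tr}P_Z\le n/8$ except with probability $e^{-n/64}$. For such $Z$, apply the same bound to $Z'$ with $B=P_Z$ and $t=1/2$. The conditional probability is at most $e^{-n/16}$. □

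### 4.3. Number of features

Put $K=\lfloor n^2/64\rfloor$, $\tau=1/(4T^2)$ and $\varepsilon_0=\frac12(\tau/4)^J$.

**Lemma 4.3.** *For large $J$, every component with at most $\binom K{J-1}$ features satisfies $\mu\{e_a<2\varepsilon_0\}\le e^{-n/100}$.*

*Proof.* Order its axes so that $r_1\ge r_2\ge\cdots$. Suppose that $\alpha$ has at least $J$ nonzero entries beyond position $K$. Then $r^\alpha\le r_K^J$.

Each zero-one index with exactly $J-1$ ones, all in the first $K$ positions, has a strictly larger eigenvalue. There are $\binom K{J-1}$ such indices, so $\phi_\alpha$ is orthogonal to the retained functions. Hence

$$e_a(x)\ge\mathbb P_x\big(\alpha_i\ne0\text{ for at least }J\text{ indices }i>K\big).$$

Call a set $S$ of indices beyond $K$ *heavy* if $\sum_{i\in S}t_i^2\ge\tau$. For a heavy set, (1) gives

$$\mathbb P_x(\alpha_i=0\text{ on }S)=\prod_{i\in S}\sqrt{1-r_i^2}\;e^{-(1-r_i)t_i^2}\le\max\big(\sqrt{3/4},\,e^{-\tau/2}\big)\le1-\tau/4 .$$

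The two terms in the maximum correspond to whether some $r_i$ with $i\in S$ exceeds $1/2$. By independence, $J$ disjoint heavy sets would force $e_a(x)\ge2\varepsilon_0$.

Suppose that $e_a(x)<2\varepsilon_0$. Then fewer than $J$ indices beyond $K$ have $t_i^2\ge\tau$. Group the other indices beyond $K$ greedily into heavy sets of weight below $2\tau$, leaving a remainder of weight below $\tau$. Fewer than $J$ groups are formed, so the total weight of these indices is below $2J\tau$. On the support of $\mu$, this equals $|x|^2/2$.

Thus $x$ is within squared distance $|x|^2/2$ of a subspace spanned by the center $c$, the first $K$ axes and $J$ further axes. Such a subspace has dimension at most $K+J+1\le n^2/32$, and there are at most $n^{2J}$ of them. Lemma 4.2 bounds the probability by $2n^{2J}e^{-n/64}$. For large $J$ this is at most $e^{-n/100}$, since $n\ge J\log^2J$. □

*Proof of the lower bound in Theorem 3.2.* If $\mathbb E\,e(X)\le\varepsilon_0$, then $e(X)<2\varepsilon_0$ with probability at least $1/2$. By Lemma 4.3, either some component has more than $\binom K{J-1}$ features, or there are at least $e^{n/100}/2$ components. For large $J$, both numbers are at least $J^{J-1}$. So $M_\mu(\varepsilon_0)\ge J^{J-1}$.

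Given $m$, take the largest $J$ with $\log(1/\varepsilon_0)=2J\log(4T)+\log2\le m$. Then $J=\Theta(m/\log\log m)$ and $3J\le m$. Lemma 4.1 gives $\sum_i\sqrt{\lambda_i}\le e^m$, while

$$\log M_\mu(e^{-m})\ge(J-1)\log J\ge c\,\frac{m\log m}{\log\log m}.\qquad\square$$

For this distribution, $\sum_{i>D}\lambda_i\le\sqrt{\lambda_D}\sum_i\sqrt{\lambda_i}\le e^{2m}/D$. Kernel PCA therefore reaches error $e^{-2m}$ with $\lceil e^{4m}\rceil$ features. Every Gaussian mixture needs superpolynomially more features to reach even the larger error $e^{-m}$. In particular, for $\theta\le1/5$, the factor $\exp(C_\theta\sqrt{\log m})$ in Theorem 3.1 cannot be replaced by a constant.

## 5. Conclusion

At polynomially small error, low rank of the Gaussian kernel is equivalent, up to almost polynomial loss, to a cover of the data by ellipsoids with power-law axes. The eigenfunction features of Mukuta and Harada, with the component chosen for each input, therefore apply to every distribution in every dimension. The mixture need not resemble the data in total variation. Under the capacity condition of Theorem 3.2, the logarithm of the worst-case number of features is determined up to a constant factor.

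Two directions remain. The first concerns accuracy. Theorem 3.1 gives no information at constant error, and we do not know whether its factor $\exp(C_\theta\sqrt{\log m})$ can be lowered to the $\log m/\log\log m$ of Theorem 3.2. The second concerns computation. Our theorems show that good components exist, but they do not show that likelihood fitting finds them or that the resulting method is faster than the Nyström method.
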